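# Simulating linear RNNs with deep diagonal state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-space models replace the dense, input-dependent transition matrices of a linear RNN by diagonal ones, and rely on depth to make up for the loss. We determine when this succeeds exactly, on inputs of all lengths. To each subspace of the state space of a minimal linear RNN we attach the group generated by the input words that map the subspace onto itself. If one of these groups is not solvable, then no finite stack of diagonal layers computes the same function. This holds for exact real arithmetic and the usual activation functions, needs no complexity assumption, and already applies to a two-state hidden Markov model. If all the groups are solvable, then $O(n\log n)$ layers suffice in dimension $n$. Singular transitions can force $(n+1)/2$ layers even when all the groups are abelian.

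## 1 Introduction

We study sequence models whose state update is linear in the state. A *linear RNN* of dimension $n$ over a set $\Sigma$ of tokens consists of a row vector $\alpha\in\mathbb R^n$, a transition matrix $A(\sigma)\in\mathbb R^{n\times n}$ for each token $\sigma$, and an output matrix $\beta$ with $n$ rows. On a word $w=w_1\cdots w_t$ it computes
$$f(w)=\alpha A(w)\beta,\qquad A(w)=A(w_1)\cdots A(w_t).$$
The set $\Sigma$ may be a finite vocabulary or a set of real vectors. Weighted automata, hidden Markov models and dense selective recurrences all have this form. An additive input term costs one extra dimension.

Many architectures, among them Mamba (Gu and Dao, 2024), use only diagonal transitions but stack several layers. A *diagonal stack* with $L$ layers has complex state vectors $h^1_t,\dots,h^L_t$ with fixed initial values. They are updated by
$$h^j_t=a^j(w_t,h^{<j}_{t-1})\odot h^j_{t-1}+b^j(w_t,h^{<j}_{t-1}),\tag{1}$$
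where $\odot$ is the coordinatewise product and $h^{<j}=(h^1,\dots,h^{j-1})$. We call the entries of $a^j$ *gates* and those of $b^j$ *offsets*. The stack has an output map $o$, and it *computes* $f$ if $o(h^1_t,\dots,h^L_t)=f(w_1\cdots w_t)$ for all words. The maps $a^j,b^j,o$ represent everything that happens between the recurrences, including feed-forward networks, normalization and skip connections.

These maps must be restricted in some way. The recurrence $h_t=h_{t-1}/3+w_t$ stores a word over $\{1,2\}$ without loss, so an arbitrary output map could compute anything. We require the maps to be definable in an o-minimal structure (see Section 2). This allows any finite composition of arithmetic operations, comparisons, exponentials and logarithms. It places no bound on precision.

Our question is which linear RNNs are computed by a diagonal stack. Answers are known for finite groups at finite precision (Shakerinava et al., 2026) and for smooth systems in continuous time (Heo et al., 2026). A typical linear RNN belongs to neither setting. It has infinitely many states, its tokens may be discrete, and its transitions may be singular.

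### 1.1 Our Results

For a subspace $V\subseteq\mathbb R^n$, let $G_V$ be the group generated by the restrictions to $V$ of those matrices $A(w)$ that satisfy $VA(w)=V$. We call the RNN *solvable* if every $G_V$ is a solvable group. We prove that **a minimal linear RNN is computed by a diagonal stack if and only if it is solvable**.

Necessity is Theorem 3.1. It holds for all widths and depths and for all token sets, finite ones included. The offending group may be infinite. For example, no diagonal stack outputs the exact next-token probabilities of a binary Markov chain observed through a noisy channel (Corollary 3.3).

Sufficiency is Theorem 5.1. If all groups $G_V$ have derived length at most $\delta$, then $O(n(\delta+1))$ layers suffice, and this is always $O(n\log n)$. Invertible transitions need only $O(\log n)$ layers (Theorem 4.1). The gap between the two cases is real: there is a linear RNN with real-valued tokens whose groups are all abelian and which needs $(n+1)/2$ layers at any width (Theorem 6.1). So the worst-case depth is $\Theta(n)$ for each fixed $\delta\ge1$, and is determined up to a logarithmic factor in general.

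The proof of necessity removes the coordinates of a stack one at a time. It maintains a map from the remaining states to a set on which the group acts with solvable stabilizers. The proof of sufficiency lets the stack build a factorization forest of its input, with one level for each matrix rank.

### 1.2 Related Work

Merrill et al. (2024) showed that diagonal models of logarithmic precision cannot track non-solvable finite groups unless $\mathsf{TC}^0=\mathsf{NC}^1$. Unconditional results at finite precision are due to Sarrof et al. (2024), Grazzi et al. (2025) and Shakerinava et al. (2026). Solvable finite automata can be simulated through the theorem of Krohn and Rhodes (1965); see Karuvally et al. (2025). State tracking by stacks is also studied in the preprint *Orbit* (2027), and Jia (2026) applies o-minimality to state-space models.

For infinite-state targets, Cirone et al. (2024) showed that diagonal layers approximate dense ones as the depth grows. Closest to our work, Heo et al. (2026) relate depth to the derived length of a Lie algebra. Their systems run in continuous time and have smooth maps, so all transitions are invertible and can be differentiated. We know of no earlier characterization for general linear RNNs.

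Factorizations of bounded height go back to Simon (1990), and a version computed from left to right is due to Colcombet (2007). Ait El Manssour et al. (2025) adapted them to matrices. The analysis of a matrix semigroup by rank, groups and exterior powers follows Okniński (1998) and Hrushovski et al. (2018). Section 4 is the wreath product construction of Krasner and Kaloujnine (1951), which also underlies the constructions of Shakerinava et al. and Heo et al. Our characterization resembles the Galois criterion for solving a difference equation by nested sums and products (Hendriks and Singer, 1999), but we do not use that theory.

## 2 Preliminaries

Matrices act on row vectors, and we compose linear maps from left to right. We write $S=\{A(w):w\in\Sigma^*\}$ for the transition monoid. A linear RNN is *minimal* if the vectors $\alpha A(w)$ span $\mathbb R^n$ and the columns of the matrices $A(w)\beta$ do so too. Every linear RNN is equivalent to a minimal one: restrict to the span of the reachable states and factor out the vectors that never affect the output.

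For a deterministic finite automaton, solvability in our sense says that all subgroups of the transition monoid are solvable. For invertible transitions, it says that they generate a solvable group.

**Example 2.1.** Let $n=2$, and suppose that each transition is a rotation or a matrix of rank one. The group $G_{\mathbb R^2}$ consists of rotations, and $G_V$ is abelian for every line $V$. So the RNN is solvable, although in general no change of basis makes its transitions triangular.

In contrast, an RNN with the transitions $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ is not solvable, because $G_{\mathbb R^2}=\mathrm{SL}_2(\mathbb Z)$.

In (1), a layer may also use the current lower states $h_t^{<j}$, since they are functions of its arguments. Some authors allow only the token and these current states. That convention changes the depth by at most a constant factor: a clock $(-1)^t$ and two alternately overwritten copies of a layer make its previous state available.

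We fix an *o-minimal* expansion of the real ordered field, that is, one in which every definable subset of $\mathbb R$ is a finite union of points and intervals. *Definable* means first-order definable with real parameters, and $\mathbb C$ is identified with $\mathbb R^2$. We assume that $\Sigma$, $A$ and all maps of a diagonal stack are definable.

Semialgebraic maps are always definable. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries and Miller, 1994). It defines ReLU, sigmoid, softplus, SiLU, layer normalization, and sine and cosine on bounded intervals. The sine function on all of $\mathbb R$ is excluded.

We use the following standard facts (van den Dries, 1998, Chapters 3, 4, 6 and 7). They apply to the circle and its arcs in the same way as to the line and its intervals.

- **(O1)** In a definable family of sets, the finite members have bounded size. In particular, finiteness is a definable condition.
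- **(O2)** A definable map from an interval to $\mathbb R^d$ is $C^2$ outside a finite set. If it takes infinitely many values, then it is injective on some open interval.
- **(O3)** One can definably choose an element from each nonempty member of a definable family, with the same choice for equal members. So quotients by definable equivalence relations can be treated as definable sets.
- **(O4)** If a definable map $X\to X'$ has finite fibres, then $\dim X\le\dim X'$. For an open interval $I$ and nonempty $X$, we have $\dim(I\times X)=\dim X+1$.

We also use basic facts on linear algebraic groups (Borel, 1991), and the following quantitative form of a theorem of Zassenhaus.

**Theorem 2.2** (Newman, 1972). *There is a constant $C$ such that every solvable subgroup of $\mathrm{GL}_r(\mathbb C)$ has derived length at most $C\log(r+1)$.*

## 3 Inexpressibility of Non-Solvable Recurrences

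**Theorem 3.1.** *If a diagonal stack computes the function of a minimal linear RNN, then the RNN is solvable.*

We derive the theorem from a lemma on systems with one-dimensional components. A *unit* $(Y,\Gamma)$ is either the real line with its group of invertible affine maps, or the circle with its group of rotations. In both cases $\Gamma$ is solvable.

A *cascade* over a finite alphabet $\Delta$ is a product $X=Y_1\times\dots\times Y_D$ of units, together with a definable map $x\mapsto xu$ for each letter $u$. We require that the $i$-th coordinate of $(y_1,\dots,y_D)u$ is $\varphi(y_i)$, where $\varphi$ belongs to $\Gamma_i$ or is constant, and where $\varphi$ depends only on $u$ and $y_1,\dots,y_{i-1}$. Words over $\Delta$ then act by maps of the same form.

Let $G=\mathrm{GL}_r(\mathbb C)$, and let $g:\Delta^*\to G$ be a monoid morphism. A *labeling* of $X$ consists of

- a definable set $Z$ with a definable right action of $G$, all of whose point stabilizers are solvable, and
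- a definable family of partial maps $\ell_c$ from $X$ to $Z$, indexed by a parameter $c$.

A point $x$ is *$k$-good* for $\ell_c$ if, for all words $u$ of length at most $k$, the label $\ell_c(xu)$ is defined and equals $\ell_c(x)g(u)$. If $x$ is $(k+k')$-good and $|u|\le k$, then $xu$ is $k'$-good. The labeling is *consistent* if for every $k$ some $\ell_c$ has a $k$-good point.

**Lemma 3.2.** *If a cascade has a consistent labeling, then $g(\Delta)$ generates a solvable group.*

*Proof.* We use induction on $D$. If $D=0$, then $X$ is a single point, and this point is $1$-good for some $\ell_c$. Its label is fixed by $g(\Delta)$, so $g(\Delta)$ lies in a solvable stabilizer.

For $D>0$, write $X=X'\times Y$, where $(Y,\Gamma)$ is the last unit. Then $X'$ is a cascade, and it suffices to give it a consistent labeling. Call a partial map $\ell$ on $X$ *fibrewise finite* if $\ell(p,\cdot)$ takes finitely many values for every $p\in X'$.

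*Claim.* $X$ has a consistent labeling all of whose maps are fibrewise finite.

*Proof.* We add a point $z\in Z$ to the parameter and restrict $\ell_c$ to the preimage of the orbit $zG$. This preserves consistency. So we may assume that each $\ell_c$ takes its values in one orbit $O=zG$.

The stabilizer $K$ of $z$ is a definable subgroup of $G$, and is therefore closed. Hence $O\cong K\backslash G$ is a smooth manifold. By (O3) we can write $\ell_c(p,y)=z\gamma(p,y)$, with $\gamma(p,y)\in G$ definable uniformly in $c$.

Suppose there is a $k_0$ such that the restriction of every $\ell_c$ to its $k_0$-good points is fibrewise finite. These restrictions form a consistent labeling, since a $(k+k_0)$-good point is $k$-good for the restriction. In this case we are done. Otherwise (O2) gives the following.

> $(*)$ For every $k$ there are $c$, $p_0$ and an open arc $J\subseteq Y$ such that all points of $\{p_0\}\times J$ are $k$-good, $\ell_c(p_0,\cdot)$ is injective on $J$, and $\gamma(p_0,\cdot)$ is $C^2$ on $J$.

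If $\ell_c(p,\cdot)$ is defined near $y$, we call its germ at $y$ the *germ at $(p,y)$*. The group $\Gamma\times G$ acts on $Y\times O$, and hence on germs by moving their graphs. We call the images of a germ its *translates*. For a reference point $(p_0,y_0)$, let $E$ be the set of all $(p,y)$ whose germ is a translate of the germ at $(p_0,y_0)$. This set is definable uniformly in $(c,p_0,y_0)$.

We define two maps on $E$. The first, $\ell^{(1)}$, is the restriction of $\ell_c$.

For the second, note that each pair $(v,\xi)\in\operatorname{Lie}(\Gamma)\oplus\mathfrak{gl}_r(\mathbb C)$ induces a vector field on $Y\times O$. Let $\mathfrak s(p,y)$ be the space of pairs whose field is tangent to the graph of $\ell_c(p,\cdot)$ above all $y'\ne y$ sufficiently close to $y$. Tangency above $y'$ means
$$\partial_y\gamma(p,y')\,v(y')-\gamma(p,y')\,\xi\in\operatorname{Lie}(K)\,\gamma(p,y').$$
Since $\operatorname{Lie}(K)$ is the tangent cone of $K$ at the identity, $\mathfrak s(p,y)$ is uniformly definable. Let $\mathcal B(p,y)$ be the unital complex matrix algebra generated by the components $\xi$ of these pairs. It is spanned by products of at most $r^2$ generators, so it is also uniformly definable. If it is triangularizable, we put
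$$\ell^{(2)}(p,y)=\bigl(\mathcal B(p,y),\ \ell_c(p,y)\,\mathcal B(p,y)^\times\bigr),$$
where $\mathcal B^\times$ is the group of invertible elements of $\mathcal B$.

The values of $\ell^{(2)}$ lie in the definable set $Z'$ of pairs $(\mathcal B,z'\mathcal B^\times)$, where $\mathcal B$ is a triangularizable unital algebra and $z'\in Z$. The group $G$ acts on $Z'$ by $(\mathcal B,\Omega)h=(h^{-1}\mathcal Bh,\Omega h)$. The stabilizer $H$ of $(\mathcal B,z'\mathcal B^\times)$ contains $\mathcal B^\times$ as a solvable normal subgroup. Also $H=(H\cap G_{z'})\mathcal B^\times$, where $G_{z'}$ is the stabilizer of $z'$. Therefore $H$ is solvable.

Our new labeling takes values in $Z\sqcup Z'$. It consists of those maps $\ell^{(1)}$ and $\ell^{(2)}$, over all parameters $(c,p_0,y_0)$, that are fibrewise finite. By (O1) this is a definable family.

To prove consistency, fix $k$, take $c,p_0,J$ from $(*)$, and pick $y_0\in J$. The reference germ is $C^2$, and hence so is the germ at every point of $E$. We show that $(p_0,y_0)$ is $k$-good for both maps, and that one of them is fibrewise finite.

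*The map $\ell^{(2)}$ is defined on all of $E$.* For $(p,y)\in E$, continuity gives tangency above $y$ as well. The bracket of two smooth fields tangent to a $C^2$ curve is tangent to it, so $\mathfrak s(p,y)$ is a Lie algebra. Its image in $\operatorname{Lie}(\Gamma)$ is solvable. The field of a pair $(0,\xi)$ can be tangent to a graph only where it vanishes. So the kernel of the projection lies in the Lie algebra of the stabilizer of $\ell_c(p,y)$, which is solvable. Thus $\mathfrak s(p,y)$ is solvable, and $\mathcal B(p,y)$ is triangularizable by Lie's theorem.

*The reference point is $k$-good.* Let $|u|\le k$, and write $(p_0,y)u=(p_0u,\varphi(y))$. Then
$$\ell_c(p_0u,\varphi(y))=\ell_c(p_0,y)\,g(u)\qquad\text{for all }y\in J.$$
The right-hand side is injective in $y$. So $\varphi$ is not constant, and therefore lies in $\Gamma$. The germ at $(p_0,y_0)u$ is thus the translate of the reference germ by $(\varphi,g(u))$. It follows that $(p_0,y_0)u\in E$, and that its algebra is $g(u)^{-1}\mathcal B(p_0,y_0)g(u)$. Hence both labels are multiplied by $g(u)$.

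*One of the maps is fibrewise finite.* Suppose that $\ell^{(1)}$ is not. Then $E$ contains $\{p\}\times I$ for some $p$ and some open arc $I$. Put $\lambda=\ell_c(p,\cdot)$ and fix $s_0\in I$. By (O3) there are $\varphi_s\in\Gamma$, $g_s\in G$ and $\varepsilon_s>0$, definable in $s\in I$, such that $\varphi_s(s_0)=s$ and
$$\lambda(\varphi_s(y))=\lambda(y)g_s\qquad\text{whenever }|y-s_0|<\varepsilon_s.$$
By (O2), all three are $C^2$ in $s$ near some $s_1\in I$. For all $s$ and $y$ near $s_1$ we obtain
$$\lambda\bigl(\varphi_s(\varphi_{s_1}^{-1}(y))\bigr)=\lambda(y)\,g_{s_1}^{-1}g_s.$$
Differentiating in $s$ at $s_1$ yields a pair $(v,\xi)\in\mathfrak s(p,s_1)$. We have $v(s_1)\ne0$, because $\varphi_s(\varphi_{s_1}^{-1}(s_1))=s$.

The germs at points of $E$ are translates of each other. So for every $(p',y)\in E$ there is a pair $(v,\xi)\in\mathfrak s(p',y)$ with $v(y)\neq0$. Near $y$, the graph is an integral curve of this field. For $y'$ near $y$ there is therefore a real $t$ with
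$$\ell_c(p',y')=\ell_c(p',y)\exp(t\xi),\qquad \exp(t\xi)\in\mathcal B(p',y)^\times.$$
Moreover $\mathfrak s(p',y)\subseteq\mathfrak s(p',y')$ for $y'$ near $y$, as one checks on a basis. If $(p',y')\in E$, the two spaces have the same dimension and are equal. Hence $\ell^{(2)}$ is locally constant on each fibre of $E$. Such a fibre has finitely many connected components, so $\ell^{(2)}$ is fibrewise finite. This proves the claim. $\lrcorner$

We now take a labeling as in the claim and eliminate the last coordinate. For each $c$ and $p$, the space $Y$ splits into finitely many points and arcs, on each of which $\ell_c(p,\cdot)$ is constant or undefined. By (O1), applied to the necessary endpoints, their number is bounded independently of $c$ and $p$.

We regard the line as a circle with one point removed. Every element of $\Gamma$ then preserves or reverses the cyclic order. Go once around $Y$, read the labels of the $k$-good points above $p$, and merge equal neighbours. The result is a cyclic word $\Pi_k(c,p)$ over $Z$ of bounded length, which we take up to rotation and reversal. It has length one if only one label occurs. A subset of the points yields a word that is no longer, and yields the same word if the lengths agree.

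Let $m_k$ be the maximal length of $\Pi_k(c,p)$ over all $c$ and $p$. These numbers are positive and non-increasing, so $m_k=m$ for all $k$ from some $k_0$ on. Define $\ell'_c(p)=\Pi_{k_0}(c,p)$ whenever this word has length $m$.

This is a definable family with values in $Z^m$ modulo the dihedral group of symmetries of an $m$-cycle. We check that the stabilizer of the class of $(z_1,\dots,z_m)$ is solvable. It is the projection to $G$ of the group of pairs $(h,d)$, with $d$ dihedral, that satisfy $z_ih=z_{d(i)}$ for all $i$. The other projection of this group has solvable image, and its kernel fixes $z_1$. So the group is solvable.

It remains to prove consistency. Given $k$, choose $c$ and $p$ such that $\Pi_{k_0+k}(c,p)$ has length $m$. This word equals $\ell'_c(p)$. A word $u$ with $|u|\le k$ maps the $(k_0+k)$-good points above $p$ to $k_0$-good points above $pu$, and multiplies their labels by $g(u)$. If $m\ge2$, its action on the fibre is not constant, and so preserves or reverses the cyclic order. For every $m$, the image points therefore spell the cyclic word $\ell'_c(p)g(u)$. This word has the maximal length $m$, so it equals $\ell'_c(pu)$. Thus $p$ is $k$-good for $\ell'_c$, and the induction is complete. $\square$

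*Proof of Theorem 3.1.* Fix a subspace $V$ of dimension $r\ge1$. By Theorem 2.2, a subgroup of $\mathrm{GL}_r(\mathbb C)$ is solvable if all its finitely generated subgroups are. So let $\Delta$ be a finite set of words $u$ with $VA(u)=V$, and let $g(u)$ be the matrix of $A(u)|_V$ in a fixed basis. We must show that $g(\Delta)$ generates a solvable group.

By minimality there are finitely many words $u_i$ and $v_j$ such that $A(w)$ is a fixed linear function of the values $f(u_iwv_j)$. For each $i$, take a copy of the stack and start it in the state reached after $u_i$. Each $f(u_iwv_j)$ is a definable function of the state of this copy after $w$. So $A(w)$ is a definable function of the joint state of the copies.

We turn the joint system into a cascade. Represent a complex coordinate with update $h'=ah+b$ as $h=\omega\eta$, where $\omega$ lies on the unit circle and
$$\omega'=\frac{a}{|a|}\,\omega,\qquad \eta'=|a|\,\eta+b/\omega'.$$
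Here $a/|a|$ is read as $1$ if $a=0$. Then $\omega'\eta'=a\omega\eta+b$, and $\omega$, $\operatorname{Re}\eta$, $\operatorname{Im}\eta$ are three units.

Listing the units layer by layer gives a cascade over $\Delta$, a point $x_0$, and a definable map $\theta$ with $\theta(x_0w)=A(w)$ for all $w\in\Delta^*$. Put $\ell(x)=\theta(x)|_V\in G$ whenever $V\theta(x)=V$. The group $G$ acts on itself with trivial stabilizers, and $x_0$ is $k$-good for every $k$. Lemma 3.2 applies. $\square$

### 3.1 Hidden Markov Models

Consider a uniformly random bit that flips with probability $p$ in each step and is observed with error probability $q$.

**Corollary 3.3.** *For $p,q\in(0,1)\setminus\{\frac12\}$, no diagonal stack outputs the exact conditional distribution of the next observation after every word.*

*Proof.* With one more layer, such a stack could multiply the conditional probabilities and so compute the probability $f(w)$ of the word. This function has the linear RNN
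$$\alpha=(\tfrac12,\tfrac12),\qquad A(i)=D_i\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\qquad\beta=\begin{pmatrix}1\\1\end{pmatrix},$$
with $D_0=\operatorname{diag}(1-q,q)$ and $D_1=\operatorname{diag}(q,1-q)$. It is minimal, because $\alpha A(0)$ is not proportional to $\alpha$, and $A(0)\beta$ is not proportional to $\beta$.

By Theorem 3.1, the invertible matrices $A(0)$ and $A(1)$ would generate a solvable group. Let $H$ be its Zariski closure. It contains $A(0)A(1)^{-1}=\operatorname{diag}(\rho,\rho^{-1})$ with $\rho=(1-q)/q\ne1$, so the identity component $H^\circ$ contains a positive power of this matrix. By the Lie–Kolchin theorem, $H^\circ$ has an invariant line, and every such line must be a coordinate axis. Since $H^\circ$ is normal, $A(0)$ permutes these lines. This is impossible, as $A(0)$ has no zero entry. $\square$

## 4 Invertible Transitions

We now turn to constructions, beginning with the case in which only one group is involved.

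**Theorem 4.1.** *If the transitions of a linear RNN are invertible and generate a solvable group of derived length $\delta$, then a diagonal stack with $\delta+1$ layers computes its function.*

A *signal* $s$ assigns a vector $s_t$ to each word $w_1\cdots w_t$. Special symbols are encoded in extra coordinates. The signal has *depth $L$* if it is computed by a stack with at most $L$ layers whose maps are semialgebraic in the states and in $A(w_t)$. The signal $A(w_t)$ has depth $1$. Two rules follow directly from (1).

- A semialgebraic function of finitely many signals of depth $L$ has depth $L$.
- If $s$ has depth $L$, and $a_t,b_t$ are semialgebraic functions of $s_{t-1}$ and $s_t$, then $h_t=a_t\odot h_{t-1}+b_t$ has depth $L+1$.

With gates $0$ and $1$, the second rule provides delays, and *registers* that are either kept or overwritten. Theorem 4.1 is a special case of the next lemma.

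**Lemma 4.2.** *Let $H\le\mathrm{GL}_r(\mathbb C)$ be solvable of derived length at most $\delta$, and let $g$ be a signal of depth $L$ with values in $H\cup\{\mathrm{reset}\}$. Let $\pi_t$ be the product of its values after the last reset and up to time $t$, where time $0$ counts as a reset. Then $\pi$ has depth $L+\delta$.*

*Proof.* We use induction on $\delta$. The case $\delta=0$ is trivial. Passing to the Zariski closure does not change the derived length, so we may assume that $H$ is algebraic.

The commutative algebraic group $H/[H,H]$ is a product of a diagonalizable group and a vector group. So there is a morphism $\chi:H\to(\mathbb C^\times)^d\times\mathbb C^e$ with kernel $[H,H]$. By (O3) for the real field, there is a semialgebraic section $\sigma:\chi(H)\to H$ with $\sigma(\chi(1))=1$.

One layer computes $c_t=\chi(\pi_t)$. A multiplicative coordinate uses the corresponding entry of $\chi(g_t)$ as its gate. An additive coordinate uses it as its offset, with gate $1$. A reset overwrites all coordinates.

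Let $g'$ have the same resets as $g$, and at all other times put
$$g'_t=\sigma(c_{t-1})\,g_t\,\sigma(c_t)^{-1}\in[H,H].$$
At these times $c_{t-1}$ is determined by $c_t$ and $g_t$, so $g'$ has depth $L+1$. By induction, its product signal $\pi'$ has depth $L+\delta$. The product telescopes, and gives $\pi_t=\pi'_t\,\sigma(c_t)$. $\square$

## 5 Factorization

With singular transitions, the state can move through infinitely many subspaces, and no single group describes its motion.

**Theorem 5.1.** *Suppose that all groups $G_V$ of a linear RNN of dimension $n$ are solvable of derived length at most $\delta$. Then a diagonal stack with $O(n(\delta+1))$ layers computes $w\mapsto A(w)$, and hence the function of the RNN. In particular, $O(n\log n)$ layers suffice for every solvable linear RNN.*

We cut the input into factors of rank less than $n$, group these into factors of rank less than $n-1$, and so on. This gives a forest of height $n$ whose nodes may have arbitrarily many children. The first lemma shows that the product at a node reduces to a bounded number of products in finitely many fixed groups.

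Fix $r$ with $1\le r\le n$. Let $S_r$ be the set of elements of $S$ of rank $r$, and let $V_x=\mathbb R^nx$. For $x,y\in S_r$ we use three relations:

- $x\to y$ if $xy$ has rank $r$, that is, if $y$ maps $V_x$ bijectively onto $V_y$;
- $x\leadsto y$ if $xsy$ has rank $r$ for some $s\in S$;
- $x\sim y$ if $x\leadsto y$ and $y\leadsto x$.

We call $x$ *recurrent* if $x\leadsto x$. A map or relation on $S_r$ counts as semialgebraic if it is the restriction of a semialgebraic one on all matrices.

**Lemma 5.2.** *The relation $\leadsto$ is transitive and semialgebraic. Moreover, the following hold.*

1. *There is a semialgebraic map $\kappa$ from $S_r$ to a finite set of integers such that $x\to y$ implies $\kappa(y)\le\kappa(x)$, with equality only if $x\sim y$.*
2. *There is a finite set $Z\subseteq S_r$ such that every recurrent $x$ satisfies $x\sim z$ for some $z\in Z$.*
3. *For $z\in Z$ and $x\sim z$ there are linear bijections $\gamma_{z,x}:V_z\to V_x$, semialgebraic in $x$, with the following property. If $x\sim z\sim y$ and $x\to y$, then*
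$$g_z(x,y):=\gamma_{z,x}\,y\,\gamma_{z,y}^{-1}\in G_{V_z}.$$

*Proof.* Let $\Lambda(s)$ be the $r$-th exterior power of $s$, that is, its matrix of $r\times r$ minors. The map $\Lambda$ is multiplicative, and $\Lambda(s)=0$ exactly if $s$ has rank less than $r$. For $x\in S_r$ we can write $\Lambda(x)=u_xv_x$ with a nonzero column $u_x$ and a nonzero row $v_x$.

Let $\mathcal A$ be the algebra spanned by $\Lambda(S)$, and put $R(x)=v_x\mathcal A$. Choose finite sets $P\subseteq S$ and $Z\subseteq S_r$ such that $\Lambda(P)$ spans $\mathcal A$, and $\Lambda(Z)$ spans the same space as $\Lambda(S_r)$.

We have $x\leadsto y$ if and only if $R(x)u_y\ne0$. By linearity, the witness $s$ can be taken from $P$, so the relation is semialgebraic. If $x\leadsto y$, then $v_y\in R(x)\Lambda(y)\subseteq R(x)$, and hence $R(y)\subseteq R(x)$. Transitivity follows.

For (1), let $\kappa(x)=2\dim R(x)$ if $x$ is recurrent, and $\kappa(x)=2\dim R(x)+1$ otherwise. This map is semialgebraic, because $R(x)$ is spanned by the rows of the matrices $\Lambda(xp)$ with $p\in P$. Suppose that $x\to y$. If $R(y)\ne R(x)$, then $\kappa(y)<\kappa(x)$. Otherwise $R(y)u_y=R(x)u_y\ne0$, so $y$ is recurrent and $\kappa(y)\le\kappa(x)$. In case of equality, $x$ is recurrent too. Then $R(y)u_x=R(x)u_x\ne0$, which says that $y\leadsto x$.

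For (2), suppose that $xsx$ has rank $r$. Then $v_x\Lambda(s)u_x\ne0$, so $x(sxs)x$ also has rank $r$. In particular $sxs\in S_r$. By linearity, $xzx$ has rank $r$ for some $z\in Z$, and so $x\sim z$.

For (3), let $p_x$ be the first element of $P$, in a fixed order, for which $zp_xx$ has rank $r$. Let $\gamma_{z,x}$ be the restriction of $p_xx$ to $V_z$. Given $x$ and $y$ as in the statement, choose $s\in S$ such that $ysz$ has rank $r$. The elements $p_xxysz$ and $p_yysz$ of $S$ both map $V_z$ onto itself, and
$$g_z(x,y)=(p_xxysz)|_{V_z}\,\bigl((p_yysz)|_{V_z}\bigr)^{-1}.\qquad\square$$

An *$r$-stream* is a signal whose value at each time is either an element of $S$ of rank at most $r$ or a blank $\bot$, and which is blank at time $0$. Its non-blank values are called *events*. In products, a blank is read as the identity. The next lemma computes one level of the forest from left to right.

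**Lemma 5.3.** *Under the hypothesis of Theorem 5.1, let $x$ be an $r$-stream of depth $L$. There are an $(r-1)$-stream $y$ and an $S$-valued signal $p$, both of depth $L+\delta+O(1)$, such that*
$$x_1\cdots x_t=y_1\cdots y_t\,p_t\qquad\text{for all }t.$$
*The constant in $O(1)$ is absolute.*

*Proof.* A register and a delay give the last event $x'_t$ before time $t$, or the identity if there is none. We call an event $x_t$ a *break* if $x'_tx_t$ has rank less than $r$. The *current run* consists of the events after the last break, and is empty at the time of a break. Its elements have rank $r$, and consecutive ones are related by $\to$. We first compute its product $q_t$.

By Lemma 5.2(1), $\kappa$ does not increase along the run. So for each value $k$, the events of the run with $\kappa=k$ are consecutive. We call them *piece $k$*. If a piece has at least two events, then all its events are recurrent and related by $\sim$.

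For each $k$, one register holds the last event of piece $k$. A second register, one layer higher, holds its first event. It is written when an event of the piece arrives and the first register was empty. Both registers are emptied at each break.

For each $k$ and each $z\in Z$, we define a signal with values in $G_{V_z}\cup\{\mathrm{reset}\}$:

- at a break, its value is $\mathrm{reset}$;
- if $x_t$ extends a nonempty piece $k$ and $x_t\sim z$, its value is $g_z(x'_t,x_t)$;
- otherwise its value is the identity.

Lemma 4.2 computes the product signals $\pi^{k,z}$ for all $k$ and $z$ in parallel, with $\delta$ further layers.

The product of piece $k$ is a semialgebraic function of these data. It is the identity if the piece is empty. If the first event $e$ is not recurrent, it is $e$. Otherwise let $e'$ be the last event, and let $z$ be the first element of $Z$ with $e\sim z$. By telescoping, the product of the piece is
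$$e\,\gamma_{z,e}^{-1}\,\pi^{k,z}_t\,\gamma_{z,e'}.$$
Multiplying these matrices in decreasing order of $k$ gives $q_t$.

We emit an event at every second break. A coordinate with gate $-1$ at breaks counts them modulo two. A register $c$, initially the identity, is used as follows.

- At an odd-numbered break, we set $c_t=q_{t-1}x_t$.
- At an even-numbered break, we emit $y_t=c_{t-1}q_{t-1}x_t$ and set $c_t$ to the identity.

Between breaks $c$ is unchanged, and $y$ is blank except at even-numbered breaks. With $p_t=c_tq_t$, the required identity holds by induction on $t$. An emitted product contains at least two events and ends in $x'_tx_t$, so its rank is less than $r$. Apart from Lemma 4.2, we have used an absolutely bounded number of layers. $\square$

*Proof of Theorem 5.1.* We start with the $n$-stream $A(w_t)$ and apply Lemma 5.3 for $r=n,\dots,1$. This gives signals $p^{(r)}$ and a $0$-stream $y$, all of depth $O(n(\delta+1))$, with
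$$A(w_1\cdots w_t)=y_1\cdots y_t\;p^{(1)}_t\cdots p^{(n)}_t.$$
Every event of $y$ is the zero matrix, so one more register computes $y_1\cdots y_t$. The last assertion follows from Theorem 2.2. $\square$

## 6 The Number of Layers

The construction spends several layers on each rank. We show that a linear number of layers cannot be avoided.

**Theorem 6.1.** *For every $k\ge1$ there is a linear RNN of dimension $2k+1$, all of whose groups $G_V$ are abelian, such that every diagonal stack computing its function has at least $k+1$ layers. Its tokens are the real numbers and $2k$ further symbols.*

The RNN will evaluate nested sums of products. For $M\ge1$, let $F_0(x)=x$. Let $F_j$ be a sum of $M$ products, each of two copies of $F_{j-1}$, where the $2M$ copies use consecutive disjoint blocks of variables. Thus
$$F_1(x_1,\dots,x_{2M})=\sum_{i=1}^Mx_{2i-1}x_{2i}.$$
Equivalently, $F_j$ arises from $F_{j-1}$ by replacing each variable with a copy of $F_1$. The following lemma says that the action of one layer does not determine $F_1$.

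**Lemma 6.2.** *Let $W\ge1$ and $M=10W^2$. For $t=1,\dots,2M$, let $q_t(x_t)$ be a map $h\mapsto a\odot h+b$ on $\mathbb C^W$ that depends definably on a number $x_t$ from a nonempty open interval $I_t$. Let $Q(x_1,\dots,x_{2M})$ be the composition of these maps, with $q_1$ applied first. Then $F_1$ takes infinitely many values on some fibre of $Q$.*

*Proof.* Shrink the intervals so that each gate of each $q_t$ is either always zero or never zero. Let $Q_t$ be the composition of $q_t,\dots,q_{2M}$, as a function of $x_t,\dots,x_{2M}$. Its values are described by $4W$ real numbers. Let $d_t\le4W$ be the dimension of its image, with $d_{2M+1}=0$.

The set of zero gates of $Q_t$ can only grow as $t$ decreases. Call $t$ *exceptional* if this set differs for $Q_t$ and $Q_{t+1}$. There are at most $W$ exceptional indices.

In one coordinate, let $q_t$ have gate and offset $(a,b)$, and let $Q_{t+1}$ have $(a',b')$. Then $Q_t$ has $(a'a,\,a'b+b')$. If $t$ is not exceptional, then $a\ne0$ or $a'$ is always zero. So for fixed $x_t$, the value of $Q_t$ determines the value of $Q_{t+1}$, and (O4) gives $d_t\ge d_{t+1}$.

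If this inequality were strict for all even non-exceptional $t$, we would get $d_1\ge M-W-4W^2>4W$. So $d_t=d_{t+1}$ for some even non-exceptional $t$. By (O4), the composition map $I_t\times\operatorname{im}Q_{t+1}\to\operatorname{im}Q_t$ has an infinite fibre. This map is injective for fixed $x_t$. Hence there is a countably infinite family of suffixes $(x_t,\dots,x_{2M})$ that have the same value of $Q_t$ and pairwise distinct $x_t$.

Fix $x_1,\dots,x_{t-2}$. For each suffix in the family, $F_1$ is an affine function of $x_{t-1}$ with slope $x_t$. Choose $x_{t-1}\in I_{t-1}$ outside the countably many points at which two of these functions agree. The resulting inputs have the same value of $Q$ and pairwise distinct values of $F_1$. $\square$

*Proof of Theorem 6.1.* The state has coordinates $m_0,\dots,m_k$, initially $1$, and $s_1,\dots,s_k$, initially $0$. Put $v_j=m_0+s_1+\dots+s_j$. The output is $v_k$. The tokens perform the following simultaneous assignments, where $1\le j\le k$.

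- A number $x$ sets $m_0$ to $xm_0$.
- The symbol $\times_j$ sets $m_0,\dots,m_{j-1}$ to $v_{j-1}$, and $s_1,\dots,s_{j-1}$ to $0$.
- The symbol $+_j$ sets $s_j$ to $v_j$, sets $m_0,\dots,m_{j-1}$ to $m_j$, and sets $s_1,\dots,s_{j-1}$ to $0$.

Write $F_j$ as a word without brackets, using $\times_j$ and $+_j$ for its outermost products and sums. Suppose this word is read from a state with $m_0=\dots=m_j=\mu$ and $s_1=\dots=s_j=0$. Then afterwards $v_j=\mu F_j$, and all coordinates of index greater than $j$ are unchanged. This follows by induction on $j$. Indeed, $\times_j$ makes the result of the first factor the starting value for the second, and $+_j$ adds the finished product to $s_j$ and restores the starting value $\mu$. So the RNN evaluates $F_k$ for every $M$.

*The groups are abelian.* Order the symbols as $\times_1<+_1<\times_2<\dots<+_k$. Fix a subspace $V$, and call a word a *loop* if it maps $V$ onto itself. If all loops consist of numbers only, they commute. Otherwise let $\tau$ be the largest symbol that occurs in a loop, and fix a loop $u\tau u'$.

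Call a word *closed* if it ends in $\tau$ and contains no larger symbol. Closed words map the image $U$ of $A(\tau)$ into itself. If $\tau=\times_j$, they act on $U$ by multiplying the common value of $m_0,\dots,m_{j-1}$ by a scalar. If $\tau=+_j$, they act on $U$ by adding a scalar multiple of $m_j$ to $s_j$. In either case they commute on $U$.

The word $u'$ maps $V'=VA(u\tau)\subseteq U$ bijectively onto $V$. For each loop $w$, this bijection conjugates the action of the closed word $u'wu\tau$ on $V'$ to the action of $wu\tau u'$ on $V$. So the latter maps commute. They generate $G_V$, since $w$ may be empty.

*The lower bound.* Take a stack for the RNN whose layers have at most $W$ coordinates each, and put $M=10W^2$. A *network* is a system of the form (1), with layers of this width, that reads a fixed number of real variables and may use different definable maps at each position. A composition of steps of the form (1) again has this form. By merging each symbol with the preceding number, we turn the stack into a network for $F_k$ with the same number of layers.

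We show by induction on $j$ that a network computing $F_j$ on a product of nonempty open intervals has at least $j+1$ layers. It has at least one layer, because $F_j$ is not constant. This settles $j=0$.

For $j>0$, divide the variables into consecutive blocks of length $2M$. Apply Lemma 6.2 to the first layer on each block. The infinite set of values that it provides is definable, and so contains an open interval $J$. By (O3) there is a definable map $z\mapsto x(z)$ from $J$ to the inputs of the block such that $F_1(x(z))=z$, while the action of the block on the first layer does not depend on $z$.

Substitute these maps and merge each block into one step. The resulting network computes $F_{j-1}$ on a product of open intervals. The states of its first layer are constants, so this layer can be absorbed into the other maps. By induction, at least $j$ layers remain. $\square$

## 7 Conclusions

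Depth can replace dense transitions exactly when the groups that a minimal linear RNN induces on subspaces are solvable. These groups decide whether a simulation exists, but they do not determine its depth. Singular transitions raise the worst-case depth from at most logarithmic to at least linear in the dimension.

All our results concern exact computation. The construction uses exact rank tests, and we have not tried to keep its width small. It remains open whether the worst-case depth is $\Theta(n)$ or $\Theta(n\log n)$, whether Theorem 6.1 holds for a finite vocabulary, and which solvable RNNs can be computed with nonnegative gates alone.
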